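# Normalized Blind Deconvolution of Piecewise Smooth Images near the Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise single-image blind deconvolution can tolerate when image and blur minimize one energy with a total variation prior. We use a continuous model in which the image size $L$ grows and the blur stays fixed. The image is piecewise Lipschitz, with $C^s$ edges ($1<s\le2$) facing in every direction. The blur is any nonnegative square-integrable kernel in a known window, and the noise is sub-Gaussian of level $\sigma$. We fix the scale ambiguity with a weighted sum of the $L^1$ and $L^2$ norms of the blur. For explicit weights, the global minimizers then recover the blur and the image gradients as $L\to\infty$, provided that $\sigma\le L^{(s-1)/(2s)}/\log^{11}L$. The exponent is optimal. Beyond it, no estimator recovers the blur uniformly over this noise class, and none recovers the gradients under white noise, even if the blur is known. In contrast, each pure $L^p$ normalization with $1<p<\infty$ fails on a simple example at constant noise, for every regularization weight.

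## 1 Introduction

Blind deconvolution seeks a blur $k_0$ and a sharp image $x_0$ from one observation $y=k_0*x_0+n$. The most direct approach minimizes a data term plus a total variation (TV) prior over both unknowns [1]. Levin et al. [2] raised two objections to such joint estimates. First, the prior prefers the blurry image to the sharp one. Second, the number of unknowns grows with the image, so more data need not help.

Jin, Roth and Favaro [3] addressed the first objection by fixing the relative scale of image and blur with an $L^p$ norm. They reported accurate results for $p=2$ and a notable insensitivity to noise. Their analysis, however, compares only the true pair with the no-blur pair, on noise-free data. It leaves open whether a normalized energy finds the true blur in the presence of noise, and how much noise it can take.

We answer both questions for large piecewise smooth images. An edge of class $C^s$ in an image of size $L$ stays within a bounded distance of its tangent over the length
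$$\ell=L^{1-1/s}.$$
Averaging along the edge can therefore reduce the noise by a factor $\sqrt\ell$. We show that a suitably normalized TV energy achieves this reduction, up to logarithms, without being told where the edges are. For $C^2$ edges, the noise may exceed the whole intensity range by a factor close to $L^{1/4}$.

**Contributions:** For the model of Sec. 3, we (1) prove that global minimizers under a mixed $L^1$–$L^2$ normalization recover the blur and the image gradients when $\sigma\le\sqrt\ell/\log^{11}L$; (2) prove that no estimator does so uniformly over the model when $\sigma\ge C\sqrt\ell$; (3) show that the pure $L^p$ normalizations can fail already at constant noise.

## 2 Prior Work

The preference for the no-blur solution is well documented for sparse priors [2, 4]. Nguyen et al. [5] observe it for learned priors as well, and give local stability guarantees. Wipf and Zhang [6] found that variational Bayesian methods couple the image penalty to the $L^2$ norm of the blur. Zhang et al. [7] and Kuo et al. [8] analyze sphere-constrained formulations for spike signals. Our starting point is [3], from which we take the change of variables that turns a normalization into a weight on the prior. We know of no published consistency theorem for joint TV blind deconvolution under noise that does not vanish.

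That an edge reveals a projection of the blur is the basis of the method of Cho et al. [9]. Zhong et al. [10] combine this with directional averaging to handle noise. Hall and Qiu [11] estimate parametric blurs from unknown edges. The minimax theory of edge estimation is due to Korostelev and Tsybakov [12], and Theorem 2(b) adapts their construction.

Chambolle et al. [13] study the level lines of TV denoising when the $L^2$ norm of the noise is small relative to the regularization weight. That condition fails in our regime. Our noise estimate is an anisotropic form of the bounds on white noise per unit perimeter in [14, 15]. Approximating interfaces by polygons is a central device in those works and in [16]. The main new step here is an energy comparison in which the noise enters only through differences of nearby shifts of the reconstruction.

## 3 Blind Deconvolution

We write $|\cdot|_p$ for the $L^p(\mathbb R^2)$ norm, $B_r$ for the centered disc of radius $r$, and $\check k(t)=k(-t)$. Finite differences are $\Delta_av=v(\cdot+a)-v$, and $\nabla_1v=(\Delta_{e_1}v,\Delta_{e_2}v)$ is the discrete gradient. Fix $R\ge1$. The feasible blurs and images are
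$$\mathcal K=\Big\{k\in L^2:\ k\ge0,\ |k|_1=1,\ \int t\,k(t)\,dt=0,\ k=0\text{ off }B_R\Big\},$$
$$\mathcal A=\{x\in L^2:\ 0\le x\le1,\ \mathrm{TV}(x)<\infty\}.$$
The centering removes the shift ambiguity. The $L^p$-normalized problem of [3] is
$$\min_{k,x}\ |y-k*x|_2^2+\lambda|k|_p\,\mathrm{TV}(x).\tag{1}$$

### 3.1 Mixed scale normalization constraint

We fix the scale with the norm $|\cdot|_1+\gamma|\cdot|_2$ instead. Rescaling the blur to unit mass as in [3], and putting $\alpha=\lambda\gamma$, we obtain
$$\min_{k\in\mathcal K,\ x\in\mathcal A}\ E[k,x]:=|y-k*x|_2^2+(\lambda+\alpha|k|_2)\,\mathrm{TV}(x).\tag{2}$$
Problem (2) is convex in each unknown. We will take $\lambda$ large, to straighten the level lines, and $\alpha$ small, to select the blur without biasing it.

Minimizers exist. If $|k|_2$ stays bounded along a minimizing sequence, the direct method applies. Otherwise $\mathrm{TV}(x)\to0$ along a subsequence, and $x=0$ is optimal.

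### 3.2 Images and noise

Fix $s\in(1,2]$ and $A\ge1$. The class $\mathcal X_L$ consists of the images $x_0(t)=f(t/L)$, where $f:\mathbb R^2\to[0,1]$ vanishes off $B_1$ and there are at most $A$ arcs $\Gamma_i\subset B_1$ with the following properties.

* **(I1)** In some orthonormal frame, $\Gamma_i$ is the graph of a function $g$ on a closed interval of length at least $1/A$, with $|g'|\le A$ and $|g'(u)-g'(v)|\le A|u-v|^{s-1}$.
* **(I2)** A point of $\Gamma_i$ at distance $d$ from the endpoints of $\Gamma_i$ is at distance at least $d/A$ from all other arcs.
* **(I3)** Off the arcs, $f$ is locally $A$-Lipschitz.
* **(I4)** Call an arc *strong* if $f$ jumps by at least $1/A$ across all its interior points. Every direction is normal to some strong arc at some point.

Corners, junctions and shading are allowed. One closed $C^s$ contour with contrast at least $1/A$ gives (I4). The sets $L\Gamma_i$ are the *edges* of $x_0$. We have $\mathrm{TV}(x_0)\le CL$, and a strong arc gives $|\nabla_1x_0|_2^2\ge cL$.

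The observation is
$$y=k_0*x_0+n+b.$$
The random function $n$ is *noise of level $\sigma$* if it vanishes off $B_{2L}$, satisfies $P(|n|_\infty>L)\le1/L$, and
$$\mathbb E\,e^{\langle n,\phi\rangle}\le e^{\sigma^2|\phi|_2^2/2}\quad\text{for all }\phi\in L^2.$$
Independent Gaussian pixel noise is an example. Since $\sigma$ is only an upper bound, we take $\sigma\ge1$. The term $b$ is an arbitrary small modeling error.

### 3.3 Recovery guarantee

Throughout, $\varepsilon=1/\log L$ and $\ell=L^{1-1/s}$.

**Theorem 1.** *Let $\mathcal K_0\subset\mathcal K$ be compact in $L^2$, for instance a single blur. Assume that*
$$\sigma^4\varepsilon^{-28}\le\lambda\le\varepsilon^{14}\ell^2,\qquad \varepsilon\le\alpha\to0,\tag{3}$$
*and that $|b|_\infty=O(1)$ and $|b|_2^2=O(\alpha^2L)$. Then for every $\eta>0$ and all sufficiently large $L$, the following holds for every $x_0\in\mathcal X_L$, every $k_0\in\mathcal K_0$ and every noise of level $\sigma$. With probability at least $1-2/L$, all global minimizers of Problem (2) satisfy*
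$$|k-k_0|_2\le\eta\qquad\text{and}\qquad|\nabla_1(x-x_0)|_2\le\eta\,|\nabla_1x_0|_2.$$

*Remark 1.* The choice $\lambda=\varepsilon^{14}\ell^2$, $\alpha=\varepsilon$ works for all $\sigma\le\varepsilon^{11}\sqrt\ell$. It depends only on $L$ and $s$.

*Remark 2.* Gaussian white noise of intensity $\sigma$ is covered. Average the data over the grid cells of side $\varepsilon^2$ inside $B_{2L}$. The averaged noise has level $\sigma$. The averaging error $b$ of the signal satisfies $|b|\le1$ and $|b|_2^2\le|b|_1\le C\varepsilon^2\mathrm{TV}(x_0)$.

## 4 Scale Normalization Analysis

This section proves Theorem 1. We assume (3) and take $L$ large. The constants $c,C>0$ depend only on $A,R,s,\mathcal K_0$ and the bounds on $b$. Besides standard properties of BV functions, we use two facts.

* **(F1)** The indicator of a planar set of finite area and perimeter is a countable signed sum of indicators of interiors of rectifiable Jordan curves, whose lengths add up to the perimeter [17].
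* **(F2)** If a function on $\mathbb R^2$ minimizes TV under compactly supported perturbations, then so do the indicators of its superlevel sets [18]. Such sets are half-planes, empty, or the whole plane [19].

### 4.1 A directional bound on the noise

We write $|\partial_\tau v|_1$ for the total mass of the directional derivative of $v$.

**Lemma 1.** *With probability at least $1-2/L$, we have $|n|_\infty\le L$ and*
$$|\langle n,v\rangle|\le\varepsilon^6\,\mathrm{TV}(v)+\varepsilon^3\sqrt\lambda\,|\partial_\tau v|_1\tag{4}$$
*for all unit vectors $\tau$ and all $v\in L^2$ of finite total variation.*

*Proof.* Put $M=\varepsilon^{-3}\sqrt\lambda\le L$. Let $T$ be the area-preserving linear map with $Te_1=M^{-1/2}\tau^\perp$ and $Te_2=M^{1/2}\tau$, and let $n_\tau=n\circ T$. Then $\langle n,v\rangle=\langle n_\tau,v\circ T\rangle$ and
$$\mathrm{TV}(v\circ T)\le M^{-1/2}\big(\mathrm{TV}(v)+M|\partial_\tau v|_1\big).$$
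Since $\sigma\varepsilon^{-3/2}M^{-1/2}=\sigma\lambda^{-1/4}\le\varepsilon^7$, it suffices to show that $|\langle n_\tau,v\rangle|\le C\sigma\varepsilon^{-3/2}\mathrm{TV}(v)$ for all $\tau$ and $v$.

Take an even probability density $\varphi\in C_c^\infty$ and put $\varphi_j=4^{-j}\varphi(2^{-j}\cdot)$. Write $\varphi_0-\varphi_1=\operatorname{div}\psi$ with $\psi\in C_c^\infty$, and put $\psi_j=2^{-j}\psi(2^{-j}\cdot)$. For $2^J\in[L^3,2L^3]$,
$$n_\tau=(n_\tau-\varphi_{-J}*n_\tau)+\sum_{j=-J}^{J-1}\operatorname{div}(\psi_j*n_\tau)+\varphi_J*n_\tau.$$
Suppose $|n|_\infty\le L$. Paired with $v$, the first term gives at most $CL2^{-J}\mathrm{TV}(v)$. The last gives at most $|\varphi_J|_2|n|_1|v|_2\le C\,\mathrm{TV}(v)$, by the Sobolev inequality.

Because $|\psi_j|_2=|\psi|_2$, each component of $\psi_j*n_\tau(t)$ is sub-Gaussian with parameter $C\sigma$. When $|n|_\infty\le L$, it is $L^C$-Lipschitz in $(t,\tau)$ and vanishes for $|t|>L^C$. A union bound over a net of polynomial size gives $\sup_{j,\tau}|\psi_j*n_\tau|_\infty\le C\sigma\sqrt{\log L}$, outside a further event of probability $1/L$. Summing the $2J$ terms proves the claim. ∎

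From now on $n$ is a fixed function as in Lemma 1. Inequality (4) also holds for $\mu*n$, for any probability measure $\mu$. In particular,
$$|\langle\mu*n,v\rangle|\le\sqrt\lambda\,\mathrm{TV}(v).\tag{5}$$

### 4.2 Level lines of the reconstruction

Call $x\in\mathcal A$ *fitted* if it minimizes
$$\lambda'\,\mathrm{TV}(\cdot)+\langle g-2\mu*n,\ \cdot\,\rangle\tag{6}$$
over $\mathcal A$, for some $\lambda'\ge\lambda$, some probability measure $\mu$, and some $g\in L^2$ with $|g|\le C$. A minimizer of $E[k,\cdot]$ is fitted: its first-order condition is (6) with $\mu=\check k$ and $g=2\check k*(k*x-k_0*x_0-b)$.

A fitted image depends on the noise and can be strongly correlated with it. The next lemma shows that this correlation hardly changes under a shift.

**Lemma 2.** *If $x$ is fitted and $|a-a'|\le2R$, then*
$$|\langle n,\ x(\cdot-a)-x(\cdot-a')\rangle|\le C\varepsilon^3\,\mathrm{TV}(x).$$

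*Proof.* By the coarea formula, the indicator of almost every superlevel set of $x$ also minimizes (6). So it suffices to treat $x=1_F$.

*Arcs are nearly straight.* Take an arc of length $l\le\sqrt\lambda$ on one of the curves given by (F1). Let its chord have length $l-d$ and direction $\tau$ (any direction if the chord is a point). Let $v$ be the winding number of the loop formed by arc and chord. We choose its sign so that passing from $D1_F$ to $D(1_F-v)$ replaces the arc by the chord. Then
$$\mathrm{TV}(1_F-v)\le\mathrm{TV}(1_F)-d,\qquad\mathrm{TV}(v)\le2l.$$
If $\theta$ is the angle between the arc and $\tau$, then $\int(1-\cos\theta)=d$ along the arc. Hence
$$|\partial_\tau v|_1\le\int|\sin\theta|\le\sqrt{2ld},\qquad|v|_1\le l\,|\partial_\tau v|_1\le\sqrt{2\lambda ld}.$$

Let $u$ be $1_F-v$ clipped to $[0,1]$, and let $u'=1_F-v-u$. The coarea formula gives $\mathrm{TV}(u)+\mathrm{TV}(u')=\mathrm{TV}(1_F-v)$. Also $|u-1_F|\le|v|$, and (5) gives $2|\langle\mu*n,u'\rangle|\le\lambda'\mathrm{TV}(u')$. Comparing $1_F$ with $u$ in (6) and using (4), we find
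$$\lambda d\le C|v|_1+2|\langle\mu*n,v\rangle|\le C\sqrt{\lambda ld}+Cl.$$
Thus $\lambda d\le Cl$. By (4), every translate $n'$ of $n$ satisfies
$$|\langle n',v\rangle|\le C\varepsilon^3l.\tag{7}$$

*Passing to a polygon.* A closed curve of length $l\le\sqrt\lambda$ would have $d=l$, which contradicts $\lambda d\le Cl$. So we can cut the curves into finitely many arcs with lengths $l_i\in[\sqrt\lambda/2,\sqrt\lambda]$. Write $1_F=\Pi+\sum_iv_i$, where $D\Pi$ is carried by the chords. The $v_i$ are controlled by (7).

The function $\Pi(\cdot-a)-\Pi(\cdot-a')$ is a signed sum of indicators of parallelograms, each spanned by a chord and by $a-a'$. Applying (4) with $\tau$ along the chord bounds the contribution of the $i$-th parallelogram by
$$\varepsilon^6(2l_i+4R)+4R\varepsilon^3\sqrt\lambda\le C\varepsilon^3l_i.$$
Finally, $\sum_il_i=\mathrm{TV}(1_F)$. ∎

A *profile* is a function $U(t\cdot\nu)$, where $\nu$ is a unit vector and $U$ is bounded and monotone.

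**Lemma 3.** *(a) If $x$ is fitted and $B$ is a disc of radius $\rho$, then $|Dx|(B)\le C(\rho+\rho^2/\lambda)$.*

*(b) Any sequence of translates of fitted images with $L\to\infty$ has a subsequence converging in $L^2_{\rm loc}$ to a profile.*

*Proof.* Let $0\le\phi\le1$ be a compactly supported Lipschitz cutoff, and let $x'\in BV_{\rm loc}$ take values in $[0,1]$. Compare $x$ with $x+\phi(x'-x)$ in (6), and use (5). With $\kappa=2/\sqrt\lambda$, this gives
$$(1-\kappa)\int\phi|Dx|\le(1+\kappa)\int\phi|Dx'|+C\int\Big(|\nabla\phi|+\frac\phi\lambda\Big)|x-x'|.$$
Taking $x'=0$ proves (a), and hence compactness.

Let $u$ be a limit. Let $x'$ agree with $u$ off a compact set, and let $\phi=1$ near that set. Since $\lambda\to\infty$, the inequality yields $\int\phi|Du|\le\int\phi|Dx'|$. Clipping removes the restriction on the range of $x'$. By (F2), the nontrivial superlevel sets of $u$ are half-planes. They are nested, so $u$ is a profile. ∎

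### 4.3 A reference image

The true pair is too poor a competitor in Problem (2). Fitting the noise and reducing the contrast can lower the energy by much more than $\alpha L$, which is the size of the term that selects the blur. We compare instead with
$$w=\arg\min_{u\in\mathcal A}\ |u-x_0-n|_2^2+\lambda\,\mathrm{TV}(u).$$
This is the denoised *sharp* image, with the same noise. It is fitted, because
$$\lambda\,\mathrm{TV}(x')\ge\lambda\,\mathrm{TV}(w)+2\langle x_0+n-w,\ x'-w\rangle\quad\text{for all }x'\in\mathcal A.\tag{8}$$
Taking $x'=x_0$ and using (5) gives
$$\mathrm{TV}(w)\le CL,\qquad|w-x_0|_2^2\le C\lambda L.\tag{9}$$
Put $\varrho=\lambda\varepsilon^{-6}$, and note that $\varrho\le\varepsilon^8\ell^2\le\varepsilon^8L$.

**Lemma 4.** *We have $|w-x_0|\le3\varepsilon^2$, except on discs of radius $C\varrho$ around the endpoints of the edges and on a set of area $C\varepsilon^2L$. Moreover, for $|a|\le2R$,*
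$$\int|\Delta_a(w-x_0)|\,\big(|\Delta_aw|+|\Delta_ax_0|\big)\le C\varepsilon^2L.\tag{10}$$

*Proof. Discs without edges.* Let $B(o,\varrho)$ be an open disc that meets no edge. On it, $x_0$ oscillates by at most $2A\varrho/L\le\varepsilon^2$. Let $h=\inf_{B(o,\varrho)}x_0-\varepsilon^2$. For $\rho\in[\varrho/2,\varrho]$, put
$$B=B(o,\rho),\quad v=(h-w)_+1_B,\quad m(\rho)=|v|_1,\quad I=|Dv|(B).$$
For almost every $\rho$, we have $\mathrm{TV}(v)=I+m'$ and $\mathrm{TV}(w+v)=\mathrm{TV}(w)-I+m'$. Let $Z(t)=(t-o)/\rho$. The Gauss–Green formula gives
$$X:=\int_B\big(|Dv|-Z\cdot Dv\big)=I-m'+2m/\rho\ \ge0.$$
Where $v>0$, we have $x_0-w\ge\varepsilon^2$. So (8) with $x'=w+v$ yields
$$\lambda X+(2\varepsilon^2-4\varepsilon^6)\,m\le2|\langle n,v\rangle|.\tag{11}$$

Take a partition of unity $\chi_j$ with supports of diameter at most $M=\sqrt\varrho$ and with $\sum_j|\nabla\chi_j|\le C/M$. Choose $\tau_j$ orthogonal to $Z$ at one point of $\operatorname{supp}\chi_j$. Then $|Z\cdot\tau_j|\le C/M$ on that support. Write $Dv=\nu|Dv|$. On $\partial B$ we have $\nu=-Z$, and inside $B$ we have $|\nu-Z|^2\le2(1-Z\cdot\nu)$. Therefore
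$$\sum_j|\partial_{\tau_j}(\chi_jv)|_1\le\sqrt{2IX}+\frac CM(I+m'+m).$$
Apply (4) to each $\chi_jv$, noting that $\varepsilon^3\sqrt\lambda=\varepsilon^6M$. With Young's inequality, we obtain
$$|\langle n,v\rangle|\le C\varepsilon^6(I+m'+m)+\lambda X/4.$$
Since $I\le X+m'$, inequality (11) becomes $m\le C\varepsilon^4m'$. Integrating gives
$$m(\varrho-\varepsilon^2)\le\pi\varrho^2e^{-c/\varepsilon^2}\le L^{-10}.$$
So $w\ge h-\varepsilon^2\ge x_0-3\varepsilon^2$ on $B(o,\varrho-\varepsilon^2)$, except on a set of area $L^{-9}$. The upper bound follows in the same way, with $h=\sup x_0+\varepsilon^2$, $v=(w-h)_+1_B$ and $x'=w-v$.

*Reaching the edges.* Let $t$ be at distance $d\ge4\varepsilon^2$ from the edges and at least $(3A+1)\varrho$ from their endpoints. We claim that some edge-free disc $B(o,\varrho)$ has $|t-o|\le\varrho-2\varepsilon^2$. If $d\ge\varrho$, take $o=t$.

Otherwise let $p$ be a nearest edge point, $\nu=(t-p)/d$ and $o=p+(\varrho+d/2)\nu$. Then $|t-o|=\varrho-d/2$. By (I2), only the edge through $p$ could meet the disc. For a point $p'$ on that edge, put $z=|p'-p|/\ell$. By (I1), $|(p'-p)\cdot\nu|\le Az^s\le A(z+z^2)$. Hence
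$$|p'-o|^2\ge\varrho^2+\varrho d+\ell^2z^2-3A\varrho(z+z^2)\ge\varrho^2+\varrho(d-5A^2\varepsilon^8)\ge\varrho^2,$$
which proves the claim.

The points $t\in B_{2L}$ of this kind are covered by at most $L^3$ discs $B(t,\varepsilon^2)$, and the first step applies to each. The points within $4\varepsilon^2$ of an edge have area at most $C\varepsilon^2L$. Off $B_{2L}$ we have $w=x_0=0$, since cutting $w$ off outside this convex set increases neither term of its objective. This proves the first statement.

*Proof of (10).* Points $t$ for which neither $t$ nor $t+a$ is exceptional contribute at most $C\varepsilon^2(\mathrm{TV}(w)+\mathrm{TV}(x_0))$. The set of small area contributes $C\varepsilon^2L$. By Lemma 3(a), the discs contribute at most $C(\varrho+\varrho^2/\lambda)\le C\lambda\varepsilon^{-12}\le C\varepsilon^2L$. ∎

In particular,
$$|\nabla_1(w-x_0)|_2^2\le C\varepsilon^2L,\qquad\mathrm{TV}(w)\ge\tfrac12|\nabla_1w|_2^2\ge cL.\tag{12}$$

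### 4.4 Comparing the energies

**Proposition 1.** *Let $(k,x)$ minimize Problem (2), and put $r=k*x-k_0*w$. Then*
$$\mathrm{TV}(x)\le CL,\qquad|r|_2^2\le C\alpha L,\qquad|k|_2\le|k_0|_2+C\alpha.$$

*Proof.* Let $\zeta=x_0+n-w$ and $q=\check k_0*k_0$. The image
$$x'=\check k_0*k*x=\check k_0*r+q*w$$
lies in $\mathcal A$ and has $\mathrm{TV}(x')\le\mathrm{TV}(x)$. By (8),
$$\lambda\,\mathrm{TV}(x)\ge\lambda\,\mathrm{TV}(w)+2\langle k_0*\zeta,r\rangle-2\langle\zeta,w-q*w\rangle.$$
Next, $y-k_0*w=k_0*\zeta+e$, where $e=n-k_0*n+b$. Therefore
$$|y-k*x|_2^2=|y-k_0*w|_2^2+|r|_2^2-2\langle k_0*\zeta,r\rangle-2\langle e,r\rangle.$$
When we add these two relations, the terms in $k_0*\zeta$ cancel. From $E[k,x]\le E[k_0,w]$ we obtain
$$|r|_2^2+\alpha|k|_2\mathrm{TV}(x)\le\alpha|k_0|_2\mathrm{TV}(w)+2\langle e,r\rangle+2\langle\zeta,w-q*w\rangle.$$
The large weight $\lambda$ no longer appears. We estimate the remaining terms.

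**Noise terms.** Both $\langle n,r-\check k_0*r\rangle$ and $\langle n,w-q*w\rangle$ are built from averages of the quantities in Lemma 2, applied to $x$ and $w$. They are bounded by $C\varepsilon^3(\mathrm{TV}(x)+L)$.

**Image term.** As $q$ is an even probability density on $B_{2R}$, (10) gives
$$|\langle x_0-w,w-q*w\rangle|=\frac12\Big|\int\langle\Delta_a(x_0-w),\Delta_aw\rangle\,q(a)\,da\Big|\le C\varepsilon^2L.$$

**Modeling error.** We have $2\langle b,r\rangle\le\frac12|r|_2^2+C\alpha^2L$.

Since $\varepsilon\le\alpha$, we arrive at
$$\tfrac12|r|_2^2+\alpha|k|_2\mathrm{TV}(x)\le\alpha|k_0|_2\mathrm{TV}(w)+C\alpha^2(L+\mathrm{TV}(x)).\tag{13}$$
Every $k\in\mathcal K$ has $|k|_2\ge(\pi R^2)^{-1/2}$, so the first two claims follow. We now use (8) again with the same $x'$, together with (5) and (9):
$$\lambda\big(\mathrm{TV}(w)-\mathrm{TV}(x)\big)\le2\sqrt\lambda\,\mathrm{TV}(x'-w)+2|x_0-w|_2|r|_2+C\varepsilon^2L\le C\sqrt\lambda\,L.$$
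By (12), $\mathrm{TV}(x)\ge(1-C/\sqrt\lambda)\mathrm{TV}(w)\ge cL$. Dividing (13) by $\alpha\mathrm{TV}(x)$ gives the third claim. ∎

### 4.5 Proof of Theorem 1

Consider any sequence of instances with $L\to\infty$ in which the conclusion of Lemma 1 holds, and any choice of minimizers. It suffices to show that both errors tend to zero along a subsequence. We may assume that $k_0\to k_\star$ in $L^2$ and that $k\rightharpoonup k_\infty\in\mathcal K$. By Proposition 1,
$$|k_\infty|_2\le\limsup|k|_2\le|k_\star|_2.\tag{14}$$

**Blur.** Fix a direction and a tolerance. By (I1), (I2) and (I4), a piece of a strong edge has its normals within that tolerance of the direction. We can choose the piece so that its length, and its distance from all endpoints, are proportional to $L$.

For each fixed $S$, the average over points $p$ of this piece of
$$\int_{B(p,S)}\big(r^2+|w-x_0|\big)$$
tends to zero, by Proposition 1 and Lemma 4. So we can choose points $p$ at which this integral tends to zero for every $S$.

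Translate $p$ to the origin and pass to a subsequence. Both $x_0$ and $w$ converge locally to a step $H$ with some normal $\nu$ and some jump $j\ne0$. By Lemma 3, $x$ converges locally to a profile $u$. Since $r\to0$ locally,
$$k_\infty*u=k_\star*H.$$
The right side is a nonconstant function of $t\cdot\nu$. Hence $u=U(t\cdot\nu)$ with $U$ bounded and monotone. Put $\mu=U'/j$. Differentiating and taking the Fourier transform in one variable gives
$$\hat k_\infty(\omega\nu)\,\hat\mu(\omega)=\hat k_\star(\omega\nu),\qquad\omega\in\mathbb R.\tag{15}$$
The measure $\mu$ has one sign, and it has mass one by (15) at $\omega=0$. So $|\hat\mu|\le1$.

The lines $\mathbb R\nu$ obtained in this way are dense. By continuity, $|\hat k_\star|\le|\hat k_\infty|$ everywhere. Plancherel's identity and (14) force equality. Then $|\hat\mu|=1$ near zero, so each $\mu$ is a point mass. It sits at zero, because both blurs are centered. Now (15) gives $k_\infty=k_\star$, and (14) makes the convergence strong. Thus $|k-k_0|_2\to0$.

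**Image.** By (12), it is enough to show that $d=x-w$ satisfies $|d|_2^2=o(L)$. We have
$$|(k-k_0)*x|_2^2\le|k-k_0|_1\cdot2R\,\mathrm{TV}(x)=o(L).$$
With the bound on $r$, this gives $|k_0*d|_2^2=o(L)$.

The function $d'=d-k_0*d$ satisfies $|d'|\le2$ and $|d'|_1+\mathrm{TV}(d')\le CL$. The Sobolev inequality on unit grid squares $Q$ gives $\sum_Q|d'|_{L^2(Q)}\le CL$.

Suppose that $|d|_2^2\ge c_0L$ along a subsequence. Then $|d'|_2^2\ge c_0L/2$. Squares with $|d'|_{L^2(Q)}\le\delta$ contribute at most $C\delta L$ to this sum. For a small fixed $\delta$, the number of remaining squares is therefore at least proportional to $L$. By averaging, we can pick such squares around which $k_0*d\to0$ in $L^2_{\rm loc}$.

Around these squares, Lemma 3 yields limit profiles $u\ne u'$ of $x$ and $w$ with $k_\star*u=k_\star*u'$. But convolution with $k_\star$ is injective on profiles. It preserves their direction and their limits at infinity, and $\omega\mapsto\hat k_\star(\omega\nu)$ is entire and not identically zero. This contradiction completes the proof. ∎

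## 5 Noise Sensitivity

**Optimality.** The noise level in Theorem 1 can be raised by at most a logarithmic factor, whatever the estimator.

**Theorem 2.** *Let $A$ be sufficiently large in terms of $R$, and let $b=0$. There are $c,C>0$ such that the following hold for large $L$.*

*(a) Let $k_0\in\mathcal K$ vanish off $B_{R/2}$. Let $k_1\ne k_0$ be its convolution with the uniform probability measure on $\partial B_{R/2}$. If $\sigma\ge C\sqrt\ell$, then for every estimator of the blur there are a true blur in $\{k_0,k_1\}$, an image in $\mathcal X_L$ and a noise of level $\sigma$ for which the $L^2$ error is at least $|k_1-k_0|_2/2$ with probability at least $1/2$.*

*(b) Let the blur be known, and let the noise be Gaussian white noise of intensity $\sigma\ge\sqrt\ell$. For every estimator $\tilde x$ there is an $x_0\in\mathcal X_L$ such that $|\nabla_1(\tilde x-x_0)|_2\ge c|\nabla_1x_0|_2$ with probability at least $c$.*

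*Proof.* Let $x^\circ=\frac121_{B_{L/2}}$.

(a) We build a wavy edge that looks like a smooth edge with extra blur. Take a smooth $\chi$ that is supported in $[-1,2]^2$ and equals one on $[0,1]^2$. Let $U_j$, $j\in\mathbb Z^2$, be independent and uniform on $[0,2\pi]$. Define
$$\theta(t)=\sum_jU_j\chi(t/\ell-j),\qquad\xi=\tfrac R2(\cos\theta,\sin\theta),\qquad x^U(t)=x^\circ(t-\xi(t)).$$
The map $t\mapsto t-\xi(Lt)/L$ has derivative $I+O(1/\ell)$. The $(s-1)$-Hölder constant of this derivative is $O(L^{s-1}\ell^{-s})=O(1)$. Cutting the deformed circle into four arcs shows that $x^U\in\mathcal X_L$.

At each $t$, some $U_j$ has coefficient one. Hence $\xi(t)$ is uniform on $\partial B_{R/2}$, and
$$n^U=k_0*x^U-k_1*x^\circ$$
has mean zero. Changing $U_j$ alters $x^U$ only on
$$S_j=\{t\in\ell(j+[-1,2]^2):\ \big||t|-L/2\big|\le R\}.$$
These sets have area at most $C\ell$ and bounded overlap. The resulting change in $\langle n^U,\phi\rangle$ is at most $c_j=\int_{S_j}|\check k_0*\phi|$, and $\sum_jc_j^2\le C\ell|\phi|_2^2$. The bounded differences inequality [20] gives
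$$\mathbb E\,e^{\langle n^U,\phi\rangle}\le e^{\sum_jc_j^2/8}\le e^{C\ell|\phi|_2^2}.$$
Since $|n^U|\le1$, this is noise of level $C\sqrt\ell$.

The observation $y=k_0*x^U$ now has two explanations with the same law. One has blur $k_0$, image $x^U$ and no noise. The other has blur $k_1$, image $x^\circ$ and noise $n^U$. Any estimator errs under one of them with probability at least $1/2$. In the first case we fix a worst value of $U$, up to an arbitrarily small loss, or simply any value at which the conditional error probability is at least its mean.

(b) Place $N\asymp L/\ell$ smooth radial bumps on the edge of $x^\circ$, with height $1/2$, length $\ell$ and gaps of length $\ell$. Switching them on or off gives $2^N$ images in $\mathcal X_L$. Each bump has area of order $\ell$, and is disjoint from its translate by $e_1$ or by $e_2$. So two images that differ in $i$ bumps satisfy $|\nabla_1(x-x')|_2^2\ge c\,i\ell$.

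Switching one bump changes the law of $y$ by at most $C\ell/\sigma^2\le C$ in Kullback–Leibler divergence. By Assouad's lemma, any estimator misjudges a fixed fraction of the bumps in expectation, for some image of the family. It then does so with probability bounded below. Apply this to the member of the family nearest to $\tilde x$ in the seminorm $|\nabla_1\cdot|_2$, and use $|\nabla_1x_0|_2^2\le CL$. ∎

**$L^p$ vs mixed normalization.** In Problem (1), a single weight has to both suppress the noise and select the blur. The next example satisfies the image and noise assumptions of Theorem 1, yet no weight does both. Here feasible blurs are taken in $L^p$ in place of $L^2$.

**Proposition 2.** *Let $1<p<\infty$, $0<\sigma_0\le1/4$ and $R\ge200/\sigma_0$. Let $k_0$ be uniform on $B_{R/2}$, $x_0=\frac121_{B_{L/2}}$ and $b=0$. Let $n$ take independent, equally likely values $\pm\sigma_0$ on the unit grid squares in $B_{2L}$. There is a $c>0$ such that, with probability tending to one, Problem (1) has for every $\lambda>0$ a global minimizer with $|k-k_0|_p\ge c$.*

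*Proof.* The variable $|k_0*n|_1$ has mean at most $9\pi\sigma_0|k_0|_2L^2$ and variance $O(L^2)$. We work on an event, of probability tending to one, on which it exceeds its mean by at most $o(L^2)$. Suppose that along some sequence of sizes and weights all minimizers satisfy $|k-k_0|_p\to0$. Then $x\ne0$, since for $x=0$ every blur would be optimal. We pass to a subsequence of one of two types.

*Weights tending to zero.* We have $|k_0|_2\le\sigma_0/170$. So the minimal energy is at least
$$|n|_2^2-2|\check k*n|_1-2|k_0*n|_1\ge|n|_2^2-\tfrac{36}{170}\pi\sigma_0^2L^2-o(L^2).$$
Now take the image equal to $x_0+n$ on the grid squares inside $B_{L/2}$, and to $x_0$ elsewhere. Its total variation is $O(L^2)$. With the uniform blur on $B_\delta$, its energy is at most
$$|n|_2^2-\tfrac14\pi\sigma_0^2L^2+C\delta L^2+o(L^2).$$
For small $\delta$ this is a contradiction.

*Weights bounded below.* Fix a small $\rho$. Let $m(t)=\frac12\min\{k(t),k(-t),k_0(t)\}$ on the ring $R/2-\rho<|t|<R/2$, and $m=0$ elsewhere. Form $k'$ from $k$ by moving the mass $m$ radially outward by $\rho$. This blur is feasible, and
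$$|(k'-k)*x|_1\le\rho|m|_1\mathrm{TV}(x)\le C\rho^2\,\mathrm{TV}(x).$$
The residuals are bounded, so the data term grows by at most $C\rho^2\mathrm{TV}(x)$. Moving $m$ outward does not increase its $L^p$ norm, and so
$$\limsup\big(|k'|_p^p-|k|_p^p\big)\le(2^{1-p}-1)\int_{\rm ring}k_0^p\le-c\rho.$$
The prior term thus drops by at least $c\lambda\rho\,\mathrm{TV}(x)$. For small $\rho$ this contradicts minimality. ∎

**Limitations.** Theorem 1 concerns global minimizers, and we do not prove that alternating minimization reaches them. It is asymptotic and gives no rate, and its powers of $\log L$ are not optimized. The image class excludes fine texture. Theorem 2(a) uses noise that is correlated along the edge. For exactly white noise, we determine the critical exponent for recovering blur and gradients together, but not for the blur alone.

## 6 Conclusion

For large piecewise smooth images with edges in every direction, joint minimization with a convex image prior is a consistent method of blind deconvolution. With a mixed $L^1$–$L^2$ normalization, it recovers the blur and the image gradients at noise levels within a logarithmic factor of the limit for known blur. This supports the view of [3] that the normalization governs robustness to noise. It also shows that noise suppression and blur selection call for separate weights.
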